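\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dY}{\mathfrak{Y}}
\newcommand{\dW}{\R^{d,s}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\pD}{\mathcal{D}}
\newcommand{\pR}{\mathcal{R}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hF}{\widehat{F}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Learning MAP Perturbation Models at Every Noise Scale\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A MAP perturbation model predicts the structured output whose score is highest after Gumbel noise has been added. Its loss involves a partition function. Ghoshal and Honorio (2018) bounded the expected loss by a randomized surrogate that avoids this function, but only for noise so small that it almost never changes a correct prediction. For integer features, we give a polynomial time surrogate that bounds the expected loss at every noise scale, with no approximation term and under a weaker condition on the proposal distribution. The statistical term has a fast rate and need not depend on the number of outputs. The key is a dimension-free inequality: the Gibbs probability of an output is at least the probability that it is optimal under two opposite Laplace perturbations of the weights. We also determine how conservative such a bound has to be. For outputs described by $d$ binary features, polynomially many proposals locate the loss, within a constant factor, up to a factor $\Theta(\sqrt{d/\ln d})$ in the noise scale, and this order is optimal.
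\end{abstract}

\section{Introduction}
In structured prediction the label of an input is a combinatorial object, such as a parse tree, a matching or a segmentation. A decoder gives a linear score to every candidate and returns the best one. There are usually exponentially many candidates, so a learning algorithm can afford to look at only a few of them.

MAP perturbation models \citep{py11} add random noise to the scores before decoding. With independent Gumbel noise of scale $\beta$, the prediction follows a conditional random field (CRF) at temperature $\beta$. A small loss at a large $\beta$ shows that the decoder is accurate and also tolerates noise. It is hard to verify, because a huge number of individually unlikely outputs can together carry most of the probability.

Building on \citet{hj16}, \citet{gh18} restricted the CRF to a few outputs drawn from a proposal distribution. Their main theorem bounds the expected loss by the restricted training loss, an approximation term and a statistical term. It requires $\beta$ to be smaller than the score gap by a factor $\ln r$, where $r$ is the number of outputs. At that scale the perturbed decoder is practically deterministic on the examples it gets right. The restriction is inherent in their surrogate (Remark~\ref{rem:old}), so removing it calls for a different one.

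\paragraph{Contributions.}
We run the proposal distribution at a few perturbed weight vectors, called probes, and count the training examples whose label is matched or beaten at some probe. For integer features we prove the following.
\begin{itemize}
\item This \emph{probe loss} bounds the expected loss simultaneously for all sparse weights $w$ and all $\beta>0$ (Theorem~\ref{thm:main}). The approximation term disappears. The statistical term is of no larger order than before and decays as $1/m$, up to logarithms, when the probe loss on $m$ examples is zero. Its factor $\ln(mr)$ can be replaced by $\ln(3+\|w\|_1/\beta)$. The proposal only has to find a competing output with non-negligible probability when there is one.
\item The mean of the probe loss is at most four times the true loss at scale $\alpha\beta$. Here $\alpha=O(\sqrt d)$ if $d$ binary features identify the output, and $\alpha=O(1)$ for spanning trees and other matroid bases. A one-pass polynomial time algorithm learns with the probes (Theorem~\ref{thm:learn}).
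\item For binary features a refined test achieves $\alpha=O(\sqrt{d/\ln d})$ (Theorem~\ref{thm:upper}). No procedure that makes polynomially many calls does better, even with calls to an exact decoder (Theorem~\ref{thm:lower}). The restricted CRF loss needs $\alpha=\Omega(d/\ln d)$.
\end{itemize}
All the upper bounds come from one comparison between Gumbel noise on the outputs and Laplace noise on the weights (Theorem~\ref{thm:compare}). Section~\ref{sec:related} discusses its relation to known bounds on partition functions.

\section{Preliminaries}
An input $x$ has a set $\dY(x)$ of at most $r$ feasible outputs. Throughout, the features $\phi(x,y)\in\Z^d$ are integers, as is the case for indicators and counts. We write $\dW$ for the vectors in $\R^d$ with at most $s$ non-zero entries, where $1\le s\le d$. The data set $\sS=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d.\ from $\pD$. Running times count arithmetic operations, feature evaluations and random draws at unit cost.

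The perturbed decoder maximizes $\ip{w}{\phi(x,y)}+\gamma_y$, where the $\gamma_y$ are independent Gumbel variables of scale $\beta$. It returns $y$ with probability $q_\beta(y;x,w)\propto\exp(\ip{w}{\phi(x,y)}/\beta)$. Given a pair $(x,y)$, put $z_{y'}=\phi(x,y)-\phi(x,y')$ for $y'\ne y$, and
\[
\Lambda_\beta=\sum_{y'\ne y}e^{-\ip{w}{z_{y'}}/\beta},\qquad
\ell_\beta=1-q_\beta(y;x,w)=\frac{\Lambda_\beta}{1+\Lambda_\beta}.
\]
The expected loss is $L_\beta(w,\pD)=\E_{(x,y)\sim\pD}[\ell_\beta]$. We call $y'\ne y$ a \emph{rival} of $y$ at $u\in\R^d$ if $\ip{u}{z_{y'}}\le0$.

We now recall Theorem~2 of \citet{gh18}. For each example, a batch $\sT_i$ of $n$ outputs is drawn from a proposal whose law depends on $w$ only through the induced ordering of the outputs. The following is assumed to hold with probability at least $1-\|w\|_1/\sqrt m$, for some $c\in[0,1]$. If $y_i$ has no rival at $w$, then $\sT_i=\{y_i\}$. Otherwise the mean score of $\sT_i$ exceeds that of $y_i$ by at least $c\|w\|_1$. Let $L_\beta(w,\sS,\bar\sT)$ be the training loss of the CRF restricted to the sets $\sT_i\cup\{y_i\}$, and let $w_{\min}$ be the smallest non-zero $|w_j|$. The theorem asserts that if $n\ge m^{1/2-c}$ and
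\begin{equation}\label{eq:oldbeta}
\beta\le\min\Big\{\frac{\|w\|_1}{\ln m},\ \frac{w_{\min}}{\ln((r-1)(\sqrt m-1))}\Big\},
\end{equation}
then with probability at least $1-2\delta$, for all $w\in\dW$,
\begin{equation}\label{eq:old}
L_\beta(w,\pD)\le L_\beta(w,\sS,\bar\sT)+\frac{\|w\|_1}{\sqrt m}+\frac1{1+\sqrt m}
+O\bigg(\sqrt{\frac{s\ln(dmnr)+\ln(1/\delta)}{m}}\bigg).
\end{equation}

\begin{remark}\label{rem:old}
The factor $\ln r$ in \eqref{eq:oldbeta} is essentially forced by the surrogate. Suppose that $r-1$ outputs all trail $y$ by $\beta\ln(r-1)$, so that $\ell_\beta=1/2$. The loss restricted to any $n$ of them, even at a larger scale $\alpha\beta$, is at most $n(r-1)^{-1/\alpha}$. This is below $1/4$ unless $\alpha\ge\ln(r-1)/\ln(4n)$. With $d$ binary features one can have $r-1=2^{d-1}$ here.

Moreover, $w_{\min}$ in \eqref{eq:oldbeta} has to be read as a lower bound on the score gap of the correctly decoded examples, which is how it enters the proof. The gap can be smaller than every weight. Take two outputs with features $e_1,e_2$, let the first always be the label, and let $w=(1+\epsilon,1)$ and $\beta=1/\ln m$. The restricted loss is $0$, while the expected loss tends to $1/2$ as $\epsilon\to0$. Our results assume nothing about the gap.
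\end{remark}

\section{Comparison Bound}
From now on $\xi\in\R^d$ has independent coordinates with the Laplace density $\frac12e^{-|t|}$. Our first result bounds a Gibbs probability from below by the probability of an event that involves no summation over outputs.

\begin{theorem}[Opposite perturbations]\label{thm:compare}
Let $V\subset\Z^d$ be finite, $v\in V$, $w\in\R^d$, $\beta>0$ and $\sigma\ge15\beta$. Then
\[
\Pr_\xi\big\{v\text{ maximizes both }\ip{w+\sigma\xi}{\cdot}\text{ and }\ip{w-\sigma\xi}{\cdot}\text{ over }V\big\}
\le\frac{e^{\ip wv/\beta}}{\sum_{v'\in V}e^{\ip w{v'}/\beta}}.
\]
If $V\subseteq\{0,1\}^d$, it is enough that $\sigma\ge2\beta$.
\end{theorem}

\begin{proof}
Let $c=\sigma/(2\beta)$. Thus $c\ge e^2$ in general and $c\ge1$ in the binary case. For an arbitrary function $\theta:V\to\R$ define
\[
W=\max_{v'\in V}\Big\{\frac{\theta(v')}2+c\ip\xi{v'}\Big\}+\max_{v'\in V}\Big\{\frac{\theta(v')}2-c\ip\xi{v'}\Big\}.
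\]
We will show that
\begin{equation}\label{eq:moment}
\E\, e^{-W}\le\Big(\sum_{v'\in V}e^{\theta(v')}\Big)^{-1}.
\end{equation}
This proves the theorem, because for $\theta=\ip w\cdot/\beta$ we have $W=\theta(v)$ on the event in question.

We use induction on $d$. For $d=0$ the set is a single point and \eqref{eq:moment} is an equality. For $d\ge1$, split $V$ into the non-empty slices $V_k=\{v'\in V:v'_d=k\}$ and condition on $\xi_1,\dots,\xi_{d-1}$. Let $a_k$ and $b_k$ be the two maxima in the definition of $W$, taken over $V_k$ with the last coordinate left out of the inner product. Put $W_k=a_k+b_k$. As a function of $t=\xi_d$,
\[
W(t)=\max_{k,l}\{a_k+b_l+c(k-l)t\}.
\]
The main step is the one-dimensional inequality
\begin{equation}\label{eq:onestep}
\E_t\,e^{-W(t)}\le\Big(\sum_ke^{W_k}\Big)^{-1}.
\end{equation}
It is an equality if there is one slice, so assume there are at least two. Let $o$ maximize $W_k$, and set
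\[
D_k=W_o-W_k\ge0,\qquad a=\sum_{k\ne o}e^{-D_k},\qquad I=\E_t\,e^{W_o-W(t)}>0.
\]
Then \eqref{eq:onestep} says that $I\le1/(1+a)$.

Fix $k\ne o$ and let $h=c|k-o|$. The terms of $W(t)$ indexed by $(k,o)$ and $(o,k)$ have slopes $\pm h$ and average $W_o-D_k/2$. The term $(o,o)$ equals $W_o$. Hence, for some $t_0$,
\[
W(t)-W_o\ge\big(h|t-t_0|-D_k/2\big)_+ .
\]
The sublevel sets of the right side are intervals centered at $t_0$. Among intervals of a given length, the one centered at $0$ has the largest Laplace measure. Therefore
\begin{equation}\label{eq:I}
I\le\int_0^\infty e^{-t}e^{-(ht-D_k/2)_+}\,dt=1-\frac h{1+h}\,e^{-D_k/(2h)}<1.
\end{equation}

\paragraph{Case I: $V$ is binary.} There is a single $k\ne o$, and $h\ge1$. So \eqref{eq:I} gives $I\le1-\sqrt a/2$. This is at most $1/(1+a)$, since $1+a\ge2\sqrt a$.

\paragraph{Case II: $c\ge e^2$.} Rearranging \eqref{eq:I} gives
\[
e^{-D_k}\le\big((1+1/h)(1-I)\big)^{2h}\le e^2(1-I)^{2c|k-o|}.
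\]
Each positive integer equals $|k-o|$ for at most two values of $k$. Summing the geometric series and using Bernoulli's inequality $(1-I)^{-2c}\ge1+2cI/(1-I)$, we get
\[
a\le\frac{2e^2}{(1-I)^{-2c}-1}\le\frac{e^2}{c}\cdot\frac{1-I}{I}\le\frac{1-I}I .
\]
Again $I\le1/(1+a)$, and \eqref{eq:onestep} is proved.

\medskip
The right side of \eqref{eq:onestep} is the function $(u_k)\mapsto(\sum_ku_k^{-1})^{-1}$ evaluated at $u_k=e^{-W_k}$. This function is concave and coordinatewise increasing on the positive orthant. By the induction hypothesis, $\E\,e^{-W_k}\le(\sum_{v'\in V_k}e^{\theta(v')})^{-1}$. Averaging \eqref{eq:onestep} over $\xi_1,\dots,\xi_{d-1}$ and applying Jensen's inequality yields \eqref{eq:moment}.
\end{proof}

Inequality \eqref{eq:moment} is an equality for $V=\{0,1\}^d$, $\theta=0$ and $c=1$. In that case $W=\|\xi\|_1$ and both sides equal $2^{-d}$.

\section{An efficient algorithm for every noise scale}
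Theorem~\ref{thm:compare} suggests looking for rivals at $w\pm\sigma\xi$. Since several outputs may share a feature vector, we also probe along the coordinate axes.

Fix a set $A_0\subseteq[d]$, possibly empty, before seeing the data. For a given $w$ we perturb the coordinates in $A=A_0\cup\operatorname{supp}(w)$. We write $z_A$ for $z$ with the entries outside $A$ set to zero. Let $M=M(A)$ be a known bound on the number of outputs of any one input whose features agree on $A$. The choice $M=r$ is always valid. If the features in $A$ identify the output, for example because they are the indicators of its parts, we can take $M=1$.

\begin{definition}[Probe loss]\label{def:probe}
Let $\sigma=60\beta$ and $\tau=4\beta\ln(eM)$. The \emph{probes} of $w$ given $\xi$ are the $2|A|+2$ vectors
\[
w\pm\sigma\xi_A\qquad\text{and}\qquad w\pm\tau e_j\quad(j\in A).
\]
Draw independent Laplace vectors $\xi^1,\dots,\xi^m$ once, independently of $\sS$. The \emph{probe loss} $\hL_\beta(w,\sS)$ is the fraction of indices $i$ for which $y_i$ has a rival at one of the probes of $w$ given $\xi^i$.
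\end{definition}

For the analysis, define the seminorm
\[
N(z)=\max\{\sigma|\ip\xi{z_A}|,\ \tau\|z_A\|_\infty\}.
\]
Say that $(x,y,\xi)$ is \emph{$t$-stable} for $w$ if $\ip w{z_{y'}}>tN(z_{y'})$ for all $y'\ne y$. The minimum of $\ip uz$ over the probes $u$ is $\ip wz-N(z)$. So $\hL_\beta(w,\sS)$ is exactly the fraction of examples that are not $1$-stable.

We first check that this loss is not too pessimistic. Given $\rho,B\ge1$, call $z$ \emph{short} if $\|z_A\|_2\le\rho$ and $\|z_A\|_\infty\le B$. Choose $\rho$ and $B$ so that, for every pair $(x,y)$, each $(z_{y'})_A$ is a non-negative combination of vectors $(z_{y''})_A$ with $z_{y''}$ short. For binary features, $\rho=\sqrt d$ and $B=1$ always work. Put
\begin{equation}\label{eq:alpha}
\alpha=\max\{120\rho,\ 4B\ln(eM)\},\qquad\text{so that}\qquad\alpha\beta=\max\{2\sigma\rho,\ \tau B\}.
\end{equation}

\begin{lemma}\label{lem:tight}
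For all $(x,y)$, $w$ and $\beta>0$, we have $\Pr_\xi\{(x,y,\xi)\text{ is not $1$-stable}\}\le4\ell_{\alpha\beta}$.
\end{lemma}
\begin{proof}
Suppose that $\ip wz>N(z)$ for every short $z=z_{y'}$. A vector with $z_A=0$ is short and violates this inequality, so no such vector occurs. Every $(z_{y'})_A$ is then a non-trivial non-negative combination of short ones, and subadditivity of $N$ gives $1$-stability. It is therefore enough to take a union bound over short vectors.

For short $z$, the identity $\E e^{t\xi_j}=(1-t^2)^{-1}$, valid for $|t|<1$, gives
\begin{equation}\label{eq:mgf}
\E\, e^{|\ip\xi{z_A}|/(2\rho)}\le2\prod_{j\in A}\Big(1-\frac{z_j^2}{4\rho^2}\Big)^{-1}\le\frac83 .
\end{equation}
Let $\Delta=\ip wz$. If $\Delta\le\tau B$, then $\Pr\{\Delta\le N(z)\}\le1\le e\cdot e^{-\Delta/(\alpha\beta)}$. Otherwise the event $\Delta\le N(z)$ requires $\sigma|\ip\xi{z_A}|\ge\Delta$. By \eqref{eq:mgf} and Markov's inequality, this has probability at most $\frac83e^{-\Delta/(\alpha\beta)}$. Hence the probability in the lemma is at most
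\[
\min\{1,3\Lambda_{\alpha\beta}\}\le\frac{4\Lambda_{\alpha\beta}}{1+\Lambda_{\alpha\beta}}. \qedhere
\]
\end{proof}

\subsection{Generalization bound}
To evaluate the probe loss, we draw $n$ outputs from a proposal distribution $\pR(x_i,y_i,u)$ at each probe $u$ and check whether any of them is a rival. The only requirement on the proposal is the following.

\begin{assumption}\label{ass:proposal}
There is a $p>0$ with this property. For every training pair $(x_i,y_i)$ and every queried vector $u$ at which $y_i$ has a rival, a draw from $\pR(x_i,y_i,u)$ is a rival with probability at least $p$.
\end{assumption}

If $A_0=\emptyset$ or $s=d$, all probes lie in $\dW$, and the hypotheses of \citet{gh18} imply Assumption~\ref{ass:proposal} with $p=1$. To see this, let one draw be the best member of one of their batches. When a rival exists, the batch, which their analysis takes to exclude $y_i$, has mean score at least that of $y_i$ except with probability $\|u\|_1/\sqrt m$. It then contains a rival. Shrinking $u$ changes neither the law of the batch nor the rivals, so the probability of finding none is zero. With other choices of $A_0$, the proposal must also accept the denser probes.

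The proof of the main theorem separates approximation from estimation. The first lemma shows that approximation costs nothing.

\begin{lemma}[Approximation error]\label{lem:approx}
For all $(x,y)$, $w$ and $\beta>0$, we have
\[
\ell_\beta\le\Pr_\xi\{(x,y,\xi)\text{ is not $\tfrac12$-stable}\}.
\]
\end{lemma}
\begin{proof}
We may assume that $\frac12$-stability holds for some $\xi$. Then every $z=z_{y'}$ has $\ip wz>0$, so $z_A$ is a non-zero integer vector. It follows that $\ip wz>\tau/2\ge2\beta\ln M$. Let $V=\{\phi(x,y')_A:y'\in\dY(x)\}$ and $v=\phi(x,y)_A$. Grouping the outputs by their features on $A$,
\[
\Lambda_\beta\le\sum_{v'\in V\setminus\{v\}}Me^{-\ip w{v-v'}/\beta}
\le\sum_{v'\in V\setminus\{v\}}e^{-\ip w{v-v'}/(2\beta)}=:\Lambda'.
\]
Under $\frac12$-stability, $v$ maximizes both $\ip{w\pm30\beta\xi}\cdot$ over $V$. By Theorem~\ref{thm:compare} at scale $2\beta$, this has probability at most $1/(1+\Lambda')\le1/(1+\Lambda_\beta)=1-\ell_\beta$.
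\end{proof}

The statistical error is measured by
\begin{equation}\label{eq:kappa}
\kappa=s\ln\frac{ed}s+s\min\Big\{\ln(2mr),\ 2\ln\Big(3+\frac{\|w\|_1}\beta\Big)\Big\}+\ln\frac8\delta .
\end{equation}

\begin{lemma}[Statistical error]\label{lem:stat}
With probability at least $1-\delta$ over $\sS$ and $\xi^1,\dots,\xi^m$, for all $w\in\dW$ and $\beta>0$,
\[
\Pr_{(x,y)\sim\pD,\,\xi}\{(x,y,\xi)\text{ is not $\tfrac12$-stable}\}\le\hL_\beta(w,\sS)+2\sqrt{\frac{\hL_\beta(w,\sS)\,\kappa}m}+\frac{4\kappa}m .
\]
\end{lemma}
\begin{proof}
Both sides depend only on $w/\beta$, so let $\beta=1$. There are at most $(ed/s)^s$ supports $J$, and each determines $A$ and $N$. For $v\in\R^J$, let $F_t(v)$ be the probability that an example is not $t$-stable for $v$, always with the seminorm belonging to $J$. Let $\hF_t(v)$ be the corresponding fraction of the sample. For $w$ with support $J$, we must bound $F_{1/2}(w)$ in terms of $\hF_1(w)$. We treat the two branches of the minimum in \eqref{eq:kappa} separately, each with failure probability $\delta/2$. In both we use that $F\le a+b\sqrt F$ implies $F\le a+b\sqrt a+b^2$.

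\paragraph{First branch.} Let a class of events have growth function $\Pi$. The relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{bbl05} states that, with probability at least $1-\delta/2$, the probability $F$ and the frequency $\hF$ of every event in the class satisfy
\[
F\le\hF+2\sqrt{F\,(\ln\Pi(2m)+\ln(8/\delta))/m}.
\]
For fixed $J$, the $1$-stability of $2m$ examples is decided by the membership of $v$ in at most $2m(r-1)$ open halfspaces of $\R^J$. These produce at most $(2m(r-1)+1)^s$ membership patterns. Thus $\Pi(2m)\le(ed/s)^s(2mr)^s$. Since $F_{1/2}\le F_1$, the claim follows.

\paragraph{Second branch.} Give the grid point $v=2k/s$, for $k\in\Z^J$, the weight $\pi(k)=\prod_{j\in J}\frac1{3(1+|k_j|)^2}$. For each $J$ these weights sum to at most one. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta/2$ all grid points satisfy
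\[
F_{3/4}(v)\le\hF_{3/4}(v)+\sqrt{2F_{3/4}(v)\kappa_k/m},\qquad
\kappa_k=s\ln\frac{ed}s+\ln\frac1{\pi(k)}+\ln\frac2\delta .
\]
Round $w$ to the nearest grid point $v$. Then $\|w-v\|_1\le1\le\tau/4$, so $|\ip{w-v}z|\le N(z)/4$ for all $z$. Consequently
\[
F_{1/2}(w)\le F_{3/4}(v)\qquad\text{and}\qquad\hF_{3/4}(v)\le\hF_1(w).
\]
Finally, $1+|k_j|\le(3+s|w_j|)/2$. Concavity of the logarithm gives
\[
\ln\frac1{\pi(k)}\le s\ln3+2s\ln\frac{3+\|w\|_1}2\le2s\ln(3+\|w\|_1).\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}[Generalization at every noise scale]\label{thm:main}
Let the features be integers and let $\pD$ be arbitrary.
\begin{enumerate}[(i)]
\item With probability at least $1-\delta$ over $\sS$ and $\xi^1,\dots,\xi^m$, simultaneously for all $w\in\dW$ and all $\beta>0$,
\[
L_\beta(w,\pD)\le\hL_\beta(w,\sS)+2\sqrt{\frac{\hL_\beta(w,\sS)\,\kappa}m}+\frac{4\kappa}m,
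\]
where $\kappa$ is given by \eqref{eq:kappa}.
\item Under Assumption~\ref{ass:proposal}, $(2|A|+2)n$ fresh draws per example compute $\hL_\beta(w,\sS)$ exactly, except with probability $m(1-p)^n$. Here $w$ and $\beta$ may depend on the data, on the $\xi^i$ and on earlier draws.
\item For fixed $w$ and $\beta$, and with $\alpha$ as in \eqref{eq:alpha},
\[
L_\beta(w,\pD)\le\E\,\hL_\beta(w,\sS)\le4L_{\alpha\beta}(w,\pD).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), average Lemma~\ref{lem:approx} over $\pD$ and apply Lemma~\ref{lem:stat}. For (ii), a $1$-stable example is never counted. Any other example has a probe with a rival, and all $n$ draws at that probe miss with probability at most $(1-p)^n$. Part (iii) follows from Lemmas~\ref{lem:tight} and~\ref{lem:approx}, because $1$-stability implies $\frac12$-stability.
\end{proof}

Thus $n=\lceil p^{-1}\ln(m/\delta)\rceil$ draws per probe suffice. When $p=1$, a single draw per probe gives the exact value for every $w$.

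\begin{remark}
The small-noise regime of \eqref{eq:old} corresponds to dropping the random probes. Take $\sigma=0$ and $\tau=4\beta\ln(emr)$. Then $\frac12$-stability implies $\Lambda_\beta\le1/m$, and Lemma~\ref{lem:stat} is unchanged, so (i) holds with an extra $1/m$. For binary features, this variant of the probe loss equals the training error of the noiseless decoder as soon as all correctly decoded examples have score gap above $\tau$. Up to a constant factor, that is the gap condition behind \eqref{eq:old}. The probes test this condition, so it no longer has to be assumed.
\end{remark}

\subsection{Examples of proposal distributions}
In both examples $\phi(x,y)$ is the indicator vector of the parts of $y$ and $A_0=[d]$. Hence $M=B=1$.

\paragraph{Random exchanges.} Let $\dY(x)$ be the bases of a matroid on $[d]$, such as the spanning trees of a graph or the subsets of a given size. For any two bases $y,y'$ there is a bijection $f:y\setminus y'\to y'\setminus y$ such that $y-e+f(e)$ is a basis for every $e$ \citep{bru69}. So $z_{y'}$ is a sum of difference vectors of single exchanges. If $y'$ is a rival, then so is one of these exchanges. A uniformly random feasible exchange therefore satisfies Assumption~\ref{ass:proposal} with $p=4/d^2$. We may also take $\rho=\sqrt2$, which gives $\alpha\le170$ for matroids of any size.

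\paragraph{Second-best decoding.} An algorithm that finds the best output other than $y$ gives $p=1$. For perfect matchings in a graph with $k$ vertices, one can delete each edge of $y$ in turn and solve a weighted matching problem. Here $\rho=\sqrt k$ and $\alpha=O(\sqrt k)$, whereas $\ln r$ can be of order $k\ln k$.

\subsection{Minimizing the probe loss}
Like \eqref{eq:old}, Theorem~\ref{thm:main} applies to the output of any optimizer but does not supply one. We now give a polynomial time learner for a prescribed noise scale $\beta$ and weight budget $\|w\|_1\le R$. It competes with the CRF log-loss $H_\beta(w,\pD)=\E_{\pD}\ln(1+\Lambda_\beta)$, which it never evaluates. As in the perceptron with inexact search \citep{hfg12}, any violation is good enough for an update.

In this subsection $A_0=[d]$, and $\rho$ and $B$ are large enough that all difference vectors are short. In round $i=1,\dots,m$, the learner holds $w_i$ and makes $n$ draws at each probe of example $i$. Let $N_i$ be the seminorm given by $\xi^i$. If a rival $y'$ is found, the learner sets
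\[
f_i(v)=\log_2\Big(1+\exp\frac{N_i(z_{y'})-\ip v{z_{y'}}}{\alpha\beta}\Big).
\]
Otherwise it sets $f_i=0$. It then updates $w_i$ by exponentiated gradient on the $\ell_1$ ball of radius $R$ \citep{kw97}. The output $\widehat w$ is a uniformly random iterate.

\begin{theorem}\label{thm:learn}
If Assumption~\ref{ass:proposal} holds almost surely, then for every $\beta>0$,
\[
\E\,L_\beta(\widehat w,\pD)\le8\inf_{\|w\|_1\le R}H_{\alpha\beta}(w,\pD)+\frac{3RB}{\alpha\beta}\sqrt{\frac{\ln(2d)}m}+(1-p)^n .
\]
\end{theorem}
\begin{proof}
Each $f_i$ is convex, and its gradient has sup norm at most $G=B/(\alpha\beta\ln2)$. Exponentiated gradient runs exponential weights on the $2d$ vertices of the ball, with linearized losses in $[-RG,RG]$. With the usual step size, its regret bound \citep[Theorem~2.2]{cl06} reads
\[
\sum_if_i(w_i)\le\sum_if_i(w)+RG\sqrt{2m\ln(2d)}\qquad\text{for all }\|w\|_1\le R.
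\]
If a rival is found, then $\ip{w_i}{z_{y'}}\le N_i(z_{y'})$, and so $f_i(w_i)\ge1$. The iterate $w_i$ is independent of $(x_i,y_i,\xi^i)$. Lemma~\ref{lem:approx} therefore gives $\E f_i(w_i)\ge\E L_\beta(w_i,\pD)-(1-p)^n$.

For fixed $w$, whichever rival is found,
\[
f_i(w)\le\log_2\Big(1+\sum_{y'\ne y_i}e^{N_i(z_{y'})/(\alpha\beta)}e^{-\ip w{z_{y'}}/(\alpha\beta)}\Big).
\]
By \eqref{eq:mgf}, $\E\,e^{N_i(z)/(\alpha\beta)}\le\frac83+e\le5.4$. Jensen's inequality bounds the mean of $f_i(w)$ over $\xi^i$ and the draws by $\log_2(1+5.4\Lambda_{\alpha\beta})\le8\ln(1+\Lambda_{\alpha\beta})$. Take expectations in the regret bound and divide by $m$.
\end{proof}

\section{Optimal Distortion}
Theorem~\ref{thm:main}(iii) places the probe loss between the losses at two noise scales. This section determines how close these scales can be.

\begin{definition}
Consider a randomized procedure that receives $(x,y,w,\beta)$, accesses $\dY(x)$ only through the proposal, and returns $\widehat\ell\in[0,1]$. It has \emph{distortion} $\alpha\ge1$ with \emph{slack} $\delta$ on a class of problems if, on every problem in the class,
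\[
\ell_\beta-\delta\le\E\,\widehat\ell\le4\ell_{\alpha\beta}+\delta .
\]
\end{definition}

For small slack, any such procedure can tell whether $y$ has a rival. Indeed, $\ell_\beta\ge1/2$ if it has one, while $\ell_{\alpha\beta}\to0$ as $\beta\to0$ if it has none. In this sense the decision form of Assumption~\ref{ass:proposal} is necessary, and it is all that the probe loss uses.

Call a problem \emph{binary} if $\dY(x)\subseteq\{0,1\}^d$ and $\phi(x,y)=y$, with $d\ge2$. On binary problems the probes with $A_0=[d]$ have distortion $120\sqrt d$ and no slack. We can do better by using Theorem~\ref{thm:compare} when its left side is exponentially small. That probability is the measure of a convex set, so it can still be estimated.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:proposal}, there is a procedure for binary problems with distortion $O(\sqrt{d/\ln d})$ and slack $\delta$. It runs in time polynomial in $d$, $1/p$ and $\ln(1/\delta)$.
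\end{theorem}
\begin{proof}
Put
\[
D=\frac{\ln d}{32},\qquad\sigma_0=\sqrt{D/d},\qquad\psi=\ln3+d^{1/4}\ln\big(2+\sqrt{\ln d}\big),\qquad\alpha=\frac2{\sigma_0}+\psi+5 .
\]
Then $\alpha=O(\sqrt{d/\ln d})$. Rescale $(w,\beta)$ so that $\alpha\beta=1$. Below, $z$ ranges over the vectors $z_{y'}$, all of which have $\|z\|_\infty=1$. Let
\[
\Delta_z=\ip wz,\qquad g=\min_z\Delta_z,\qquad P=\{u:\sigma_0|\ip uz|<\Delta_z\text{ for all }z\},\qquad\mu=\Pr\{\xi\in P\}.
\]
The procedure has two steps.
\begin{enumerate}
\item Draw a standard exponential variable $E$. Test whether $g\le\max\{1,E\}$ by looking for rivals at $w\pm\max\{1,E\}e_j$, $j\in[d]$. If so, return $1$.
\item Compute $\widehat\mu$ with $e^{-2}\le\widehat\mu/\mu\le e^2$. Return $1$ if $\widehat\mu<e^{-\psi-2}$, and $0$ otherwise.
\end{enumerate}

\paragraph{Implementation.} Membership of $u$ in $P$ is decided by looking for rivals at $w\pm\sigma_0u$. In Step~2 we have $g>1$, so the convex set $P$ contains the unit $\ell_1$ ball. Let $V_t$ be the volume of $P\cap\{\|u\|_1\le t\}$. Then $\mu=2^{-d}\int_0^\infty e^{-t}V_t\,dt$. The function $V_t$ is non-decreasing, and by convexity $V_{t+1}\le(1+1/t)^dV_t\le e^{1/2}V_t$ for $t\ge2d$. Hence $U=2^{-d}\sum_{t=1}^{2d}e^{-t}V_t$ satisfies
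\[
(1-e^{-1})U\le\mu\le\frac{e-1}{1-e^{-1/2}}\,U\le4.4\,U .
\]
It is thus enough to estimate $V_1,\dots,V_{2d}$ within a factor $3/2$. The algorithm of \citet{dfk91} does this for a convex body given by a membership oracle, an inner ball and an outer ball. Its running time is polynomial in the dimension, the logarithm of the ratio of the radii, and the logarithm of the inverse failure probability. Let $Q$ be the resulting polynomial bound on the total number of searches for a rival, and use $\lceil p^{-1}\ln(2Q/\delta)\rceil$ draws in each. Then all answers and estimates are correct except with probability $\delta$. This accounts for the slack, and we now assume that they are correct.

\paragraph{Lower estimate.} If $g\le1$ or $\mu<e^{-\psi-4}$, the output is always $1$. Otherwise the binary case of Theorem~\ref{thm:compare} gives $\Lambda_{\sigma_0/2}\le1/\mu\le e^{\psi+4}$. Since $g>1$,
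\[
\ell_\beta\le\sum_ze^{-\alpha\Delta_z}\le e^{-(\psi+5)g}\Lambda_{\sigma_0/2}\le e^{-g}.
\]
Step~1 alone returns $1$ with probability $e^{-g}$.

\paragraph{Upper estimate.} If $\Lambda_1\ge1/3$, then $4\ell_1\ge1$ and there is nothing to prove. Assume $\Lambda_1<1/3$, so that $g>1$. We show that $\mu\ge e^{-\psi}$. Step~2 then returns $0$, and the mean output is $e^{-g}\le\Lambda_1\le4\ell_1$.

Let $\mu_z=\Pr\{\sigma_0|\ip\xi z|<\Delta_z\}$. Write $\xi_j=\sqrt{2E_j}\,G_j$ with independent standard exponential $E_j$ and standard normal $G_j$. By the inequality of \citet{sid67}, the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Apply it conditionally on $(E_j)$. The conditional measure of each slab is non-increasing in every $E_j$. For non-negative non-increasing functions of independent variables, the mean of the product is at least the product of the means \citep{har60}. Therefore $\mu\ge\prod_z\mu_z$.

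Since $4\sigma_0^2\le1/2$, we have $\E e^{2\sigma_0\ip\xi z}\le(1-4\sigma_0^2)^{-d}\le e^{8D}$. If $\Delta_z\ge8D$, this gives $1-\mu_z\le2e^{8D-2\Delta_z}\le2e^{-\Delta_z}$. The product of these $\mu_z$ is at least $1-2\Lambda_1\ge1/3$.

At most $e^{8D}\Lambda_1\le d^{1/4}$ vectors have $\Delta_z<8D$. For each of them, $X=\sigma_0\ip\xi z$ has variance at most $2D$. As a mixture of centered Gaussians, it has a symmetric unimodal density. Let $b=\max\{1,2\sqrt D\}$. Chebyshev's inequality gives $\Pr\{|X|<b\}\ge1/2$, and by unimodality
\[
\mu_z\ge\Pr\{|X|<1\}\ge\frac1{2b}\ge\frac1{2+\sqrt{\ln d}}.
\]
Multiplying the two groups of factors gives $\mu\ge e^{-\psi}$.
\end{proof}

The matching lower bound holds even for an \emph{exact} proposal. Given any $u\in\R^d$, such a proposal returns a highest-scoring output other than $y$, with ties broken arbitrarily. It satisfies Assumption~\ref{ass:proposal} with $p=1$ and also solves the MAP problem.

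\begin{theorem}\label{thm:lower}
Suppose that a procedure makes at most $n\ge1$ calls and has distortion $\alpha$ with slack $1/10$ on all binary problems in dimension $d$ with an exact proposal. Then
\[
\alpha>\frac1{18}\sqrt{\frac{d-1}{24+\ln(nd)}} .
\]
\end{theorem}
\begin{proof}
We hide a large subcube behind a small set of outputs. Let $k=d-1$ and $\lambda=24+\ln(nd)$, and suppose that $\alpha\le\frac1{18}\sqrt{k/\lambda}$. Since $\alpha\ge1$, we have $\lambda\le k$.

\paragraph{The small set.} By Sauer's lemma, open halfspaces cut out at most $(2^k+1)^d\le2^{d^2}$ subsets of $\{0,1\}^k$. A sample of $\lceil d^2e^{3\lambda}\rceil\le e^{5\lambda}$ uniform points misses a given subset of density at least $e^{-3\lambda}$ with probability at most $e^{-d^2}$. So there is a set $V\subseteq\{0,1\}^k$, with $|V|\le e^{5\lambda}$, that meets every open halfspace of density at least $e^{-3\lambda}$. Fix such a $V$.

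\paragraph{The two problems.} Let $C\subseteq\{0,1\}^k$ be a random subcube. Each coordinate is, independently, free with probability $\eta=\sqrt{\lambda/k}$ and otherwise fixed to a uniform bit. Let $y=0$ and $w=-6\lambda\alpha\beta\,e_1$. The two output sets are
\[
\dY_0=\{0\}\cup(\{1\}\times V),\qquad\dY_1=\{0\}\cup(\{1\}\times(V\cup C)).
\]
The proposal breaks ties by a fixed order in which $V$ comes first. Every output other than $y$ trails $y$ by $6\lambda\alpha\beta$.

On $\dY_0$ we have $\ell_{\alpha\beta}\le|V|e^{-6\lambda}\le e^{-\lambda}$, so the mean output is at most $0.11$.

The number of free coordinates of $C$ has mean $\sqrt{\lambda k}\ge24$. By the Chernoff bound, it is at least half its mean with probability at least $1-e^{-3}\ge0.95$. In that case $\ln|C|\ge\sqrt{\lambda k}/3\ge6\lambda\alpha$, and so $\ell_\beta\ge1/2$ on $\dY_1$. Averaged over $C$, the mean output on $\dY_1$ is at least $0.475-0.1=0.375$.

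\paragraph{The subcube is rarely seen.} Fix the coins of the procedure and consider its queries on $\dY_0$. They do not depend on $C$. For one query, let $u\in\R^k$ consist of its last $k$ coordinates. The answer on $\dY_1$ is different only if $C$ meets
\[
K=\Big\{v\in\{0,1\}^k:\ip uv>\max_{v'\in V}\ip u{v'}\Big\}.
\]
This set misses $V$, so its density is below $e^{-3\lambda}$. A best point $v^*$ of $C$ is obtained by setting each free coordinate to $\mathbf 1[u_j>0]$. The coordinates of $v^*$ are independent, and each equals $\mathbf 1[u_j>0]$ with probability $(1+\eta)/2$. The density of $v^*$ with respect to the uniform law therefore has second moment $(1+\eta^2)^k\le e^\lambda$. By the Cauchy--Schwarz inequality,
\[
\Pr\{C\cap K\ne\emptyset\}=\Pr\{v^*\in K\}\le\sqrt{e^\lambda e^{-3\lambda}}=e^{-\lambda}.
\]
So the two runs coincide except with probability $ne^{-\lambda}<0.01$. This contradicts the difference between their mean outputs.
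\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best distortion attainable with polynomially many calls is $\Theta(\sqrt{d/\ln d})$. Constant distortion requires $e^{\Omega(d)}$ calls in the worst case.

\begin{remark}
For general integer features, the terms $\rho$ and $\ln M$ in \eqref{eq:alpha} are each necessary, however many calls are made. Take $d=1$, a label with feature $0$, and slack $1/10$. For an integer $\rho\ge2$, the proposal that always returns $\rho$ satisfies Assumption~\ref{ass:proposal} on both feature sets $\{0,\rho\}$ and $\{0,1,\rho\}$. With $w=-\beta$ this forces $1/(1+e)\le4e^{-\rho/\alpha}+0.2$, so $\alpha\ge\rho/5$. Similarly, a proposal need not reveal whether one output or $M$ outputs have feature $1$. With $w=-\beta\ln M$ this forces $1/2\le4M^{-1/\alpha}+0.2$, so $\alpha\ge(\ln M)/3$.
\end{remark}

\section{Related Work}\label{sec:related}
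The closest work is that of \citet{gh18}. We take from it the problem, the use of a proposal distribution and the division into approximation and statistical error. Sampled losses for Gaussian weight perturbations were analyzed by \citet{hj16} and \citet{bh18}. \citet{mca07} and \citet{hmkj13} give PAC-Bayesian bounds for decoders with perturbed weights. Here the weight perturbations serve only as a test, and the guarantee concerns the Gumbel decoder.

Bounding a partition function by randomly perturbed optimization is an established idea. \citet{bs07} estimate the logarithm of the size of a set family from its expected maximum weight under logistic or two-sided exponential weights. \citet{hj12} bound the log-partition function with low-dimensional Gumbel perturbations, and \citet{btgw17} extend this to exponential moments. \citet{kse18} use Rademacher perturbations. The coordinatewise induction in Theorem~\ref{thm:compare} follows this line of work, and \eqref{eq:moment} is closest in form to the bounds of \citet{btgw17}. A square-root gap between upper and lower estimates also appears already in \citet{bs07}. These methods need the value of a perturbed MAP problem. The opposite pair of perturbations makes the noise cancel on the event of interest. This yields a bound on a single probability from yes-or-no questions about the training label, for arbitrary integer features. Oracles that optimize under parity constraints give constant-factor estimates of the partition function \citep{egss13}; they fall outside the model of Theorem~\ref{thm:lower}. That theorem is similar in spirit to the $\sqrt{d/\ln d}$ oracle lower bound for the diameter of a convex body \citep{bgk01}.

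The two arguments in Lemma~\ref{lem:stat} are standard; the second is a margin covering argument in the style of \citet{bar98}. For noiseless linear decoders on separable data, guarantees that do not depend on $r$ were obtained by \citet{ds14}, and at the optimal rate by \citet{fmsm26}. The incenter constraint used in the latter paper is a Euclidean counterpart of our coordinate probes. Those results concern particular estimators and do not address the loss of a perturbed decoder.

\section{Concluding remarks}
A proposal that can find one competing output is enough to bound the loss of a MAP perturbation model at any noise scale. Two questions remain. Theorem~\ref{thm:lower} is an oracle bound, and we do not know whether the same distortion is forced for some explicitly described family with polynomial time decoding. Also, the learner of Theorem~\ref{thm:learn} competes with the log-loss over an $\ell_1$ ball. We do not claim that the probe loss can be minimized efficiently over sparse vectors, and it would be useful to identify data distributions for which it can.

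\begin{thebibliography}{99}

\bibitem[Balog et~al.(2017)]{btgw17}
M.~Balog, N.~Tripuraneni, Z.~Ghahramani and A.~Weller. Lost relatives of the Gumbel trick. In \emph{ICML}, 2017.

\bibitem[Bartlett(1998)]{bar98}
P.~Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Transactions on Information Theory}, 44, 1998.

\bibitem[Barvinok and Samorodnitsky(2007)]{bs07}
A.~Barvinok and A.~Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel Journal of Mathematics}, 158, 2007.

\bibitem[Bello and Honorio(2018)]{bh18}
K.~Bello and J.~Honorio. Learning latent variable structured prediction models with Gaussian perturbations. In \emph{NeurIPS}, 2018.

\bibitem[Boucheron et~al.(2005)]{bbl05}
S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

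\bibitem[Brieden et~al.(2001)]{bgk01}
A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.

\bibitem[Brualdi(1969)]{bru69}
R.~Brualdi. Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1, 1969.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Daniely and Shalev-Shwartz(2014)]{ds14}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem[Dyer et~al.(1991)]{dfk91}
M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38, 1991.

\bibitem[Ermon et~al.(2013)]{egss13}
S.~Ermon, C.~Gomes, A.~Sabharwal and B.~Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. In \emph{ICML}, 2013.

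\bibitem[Fatemi et~al.(2026)]{fmsm26}
P.~Fatemi, H.~Maskan, S.~Sra and P.~Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

\bibitem[Ghoshal and Honorio(2018)]{gh18}
A.~Ghoshal and J.~Honorio. Learning maximum-a-posteriori perturbation models for structured prediction in polynomial time. In \emph{ICML}, 2018. arXiv:1805.08196.

\bibitem[Harris(1960)]{har60}
T.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem[Hazan and Jaakkola(2012)]{hj12}
T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{ICML}, 2012.

\bibitem[Hazan et~al.(2013)]{hmkj13}
T.~Hazan, S.~Maji, J.~Keshet and T.~Jaakkola. Learning efficient random maximum a-posteriori predictors with non-decomposable loss functions. In \emph{NIPS}, 2013.

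\bibitem[Honorio and Jaakkola(2016)]{hj16}
J.~Honorio and T.~Jaakkola. Structured prediction: from Gaussian perturbations to linear-time principled algorithms. In \emph{UAI}, 2016.

\bibitem[Huang et~al.(2012)]{hfg12}
L.~Huang, S.~Fayong and Y.~Guo. Structured perceptron with inexact search. In \emph{NAACL}, 2012.

\bibitem[Kivinen and Warmuth(1997)]{kw97}
J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132, 1997.

\bibitem[Kuck et~al.(2018)]{kse18}
J.~Kuck, A.~Sabharwal and S.~Ermon. Approximate inference via weighted Rademacher complexity. In \emph{AAAI}, 2018.

\bibitem[McAllester(2007)]{mca07}
D.~McAllester. Generalization bounds and consistency for structured labeling. In \emph{Predicting Structured Data}. MIT Press, 2007.

\bibitem[Papandreou and Yuille(2011)]{py11}
G.~Papandreou and A.~Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. In \emph{ICCV}, 2011.

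\bibitem[\v{S}id\'ak(1967)]{sid67}
Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62, 1967.

\end{thebibliography}
\end{document}
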